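# A short proof of the error bound for the Gower–Richtárik method on inconsistent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morijiri, Aishima and Matsuo bounded the mean square error of the Gower–Richtárik method on a possibly inconsistent linear system. The bound requires i.i.d. sketches for which the expected weight matrix \(\mathbf E[Y]\) is finite and \(A^T\mathbf E[Y]A\) is positive definite. We prove it under the same assumptions by expanding one square and factoring the result. One matrix identity is used, once, and no projections or orthogonal decompositions are needed.

## 1. Introduction

The randomized Kaczmarz method solves \(Ax=b\), where \(A\in\mathbb R^{m\times n}\) and \(b\in\mathbb R^m\), by enforcing one equation at a time. The row \(A_i\) is drawn with probability \(\|A_i\|_2^2/\|A\|_F^2\). For \(A\) of full column rank, Strohmer and Vershynin [1] established exponential convergence in mean square on consistent systems. Needell [2] treated a noisy right-hand side \(b=Ax^*+\eta\), and Zouzias and Freris [3] sharpened her estimate to

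\[
\mathbf E\big[\|x^k-x^*\|_2^2\big]\le \alpha_{\rm RK}^k\|x^0-x^*\|_2^2+\frac{\|\eta\|_2^2}{\lambda_{\min}(A^TA)},
\qquad
\alpha_{\rm RK}:=1-\frac{\lambda_{\min}(A^TA)}{\|A\|_F^2}. \tag{1}
\]

Morijiri, Aishima and Matsuo [5, Theorem 2] extended (1) to the general method of Gower and Richtárik [4]. Their proof splits the new error into a projection of the old error and a noise term, and then evaluates the two squares and the cross term separately. The shortest form of this argument known to us is that of Needell and Tropp for the block Kaczmarz method [6, Lemmas 2.1 and 2.2], which applies the Pythagorean theorem twice. The same splitting appears in the recent work of Gan and Wu [7, §3], who also allow noise in \(A\).

Our purpose is to prove the theorem of [5] without this splitting. If the residual is kept whole, the change in the squared error factors at once as a difference of two squares.

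The ingredients have precedents. Expanding the squared distance along a step is the standard calculation for stochastic gradient methods. Richtárik and Takáč [8] use it, together with identity (4) below, for consistent systems. Balances like our Lemma 1 are known in adaptive filtering as energy conservation relations; see Shin and Sayed [9] for block updates and Azizan and Hassibi [10, §3.1] for single rows. What we offer is a shorter derivation of the known bound.

## 2. The Gower–Richtárik method

Fix a symmetric positive definite \(B\in\mathbb R^{n\times n}\), and write \(\|z\|_B^2:=z^TBz\). For a random matrix \(S\) with \(m\) rows, set

\[
M:=S^TAB^{-1}A^TS,\qquad Y:=SM^\dagger S^T,\qquad Z:=A^TYA,
\]

where \(\dagger\) is the Moore–Penrose pseudoinverse. From a fixed \(x^0\), the method computes

\[
x^{k+1}=x^k+B^{-1}A^TY_k(b-Ax^k), \tag{2}
\]

where \(Y_0,Y_1,\dots\) are independent copies of \(Y\). Its rate is \(\alpha:=1-\lambda_{\min}(B^{-1}\mathbf E[Z])\). By the Rayleigh quotient formula for the smallest eigenvalue,

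\[
1-\alpha=\min_{z\ne0}\frac{z^T\mathbf E[Z]z}{\|z\|_B^2}. \tag{3}
\]

The pseudoinverse of the symmetric matrix \(M\) is symmetric and satisfies \(M^\dagger MM^\dagger=M^\dagger\). Hence \(Y\) is symmetric, and

\[
YAB^{-1}A^TY=SM^\dagger MM^\dagger S^T=Y. \tag{4}
\]

## 3. Error analysis for inconsistent systems

We begin with a single step. The following identity is Lemma 1 of [5], with a different proof.

**Lemma 1.** *For any \(z\in\mathbb R^n\) and \(\eta\in\mathbb R^m\), the vector \(z^+:=z+B^{-1}A^TY(\eta-Az)\) satisfies*

\[
\|z^+\|_B^2=\|z\|_B^2-z^TZz+\eta^TY\eta. \tag{5}
\]

**Proof.** Put \(r:=\eta-Az\). Expanding the square and using (4) in the quadratic term, we get

\[
\|z^+\|_B^2-\|z\|_B^2=2(Az)^TYr+r^TYr=(\eta+Az)^TY(\eta-Az)=\eta^TY\eta-z^TZz. \tag{6}
\]

(QED)

**Theorem 2** ([5, Theorem 2]). *Assume that \(\mathbf E[Y]\) is finite and \(\mathbf E[Z]\) is positive definite. Take any \(x^*\) and \(\eta\) with \(Ax^*+\eta=b\), and put \(z^k:=x^k-x^*\) for the iterates (2). Then \(0\le\alpha<1\), and for all \(k\ge0\),*

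\[
\mathbf E\big[\|z^{k+1}\|_B^2\,\big|\,z^k\big]\le\alpha\|z^k\|_B^2+\eta^T\mathbf E[Y]\eta, \tag{7}
\]

\[
\mathbf E\big[\|z^k\|_B^2\big]\le\alpha^k\|z^0\|_B^2+\frac{\eta^T\mathbf E[Y]\eta}{1-\alpha}. \tag{8}
\]

**Proof.** By (3), \(\alpha<1\). Averaging (5) and using (3) gives, for all fixed \(z\) and \(\eta\),

\[
0\le\mathbf E\big[\|z^+\|_B^2\big]\le\alpha\|z\|_B^2+\eta^T\mathbf E[Y]\eta. \tag{9}
\]

Taking \(\eta=0\) and \(z\neq0\) shows that \(\alpha\ge0\). Taking \(z=0\) shows that \(c:=\eta^T\mathbf E[Y]\eta/(1-\alpha)\ge0\).

Since \(b-Ax^k=\eta-Az^k\), step (2) is the map \(z\mapsto z^+\) with \(Y=Y_k\). As \(Y_k\) is independent of \(z^k\), (9) gives (7). Taking expectations in (7) yields

\[
\mathbf E\big[\|z^{k+1}\|_B^2\big]-c\le\alpha\Big(\mathbf E\big[\|z^k\|_B^2\big]-c\Big).
\]

Therefore \(\mathbf E[\|z^k\|_B^2]-c\le\alpha^k(\|z^0\|_B^2-c)\le\alpha^k\|z^0\|_B^2\), which is (8). (QED)

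The proof is now complete. For comparison, the splitting argument writes \(z^+=(I-B^{-1}Z)z+B^{-1}A^TY\eta\) and needs three facts:

1. \(I-B^{-1}Z\) is a \(B\)-orthogonal projection, which gives the norm of the first term and also \(\alpha\ge0\).
2. The two terms are \(B\)-orthogonal.
3. The second term has squared \(B\)-norm \(\eta^TY\eta\), which is (4).

We used only (4), applied to \(r\) instead of \(\eta\). The first two facts are not hidden in our argument, because it still works when they fail. Let \(Y\) be any random symmetric matrix such that

\[
Y-YAB^{-1}A^TY\ \text{ is positive semidefinite}, \tag{10}
\]

and define \(Z\) and \(\alpha\) from this \(Y\). The first equality in (6) becomes "\(\le\)", which is all that (9) needs. So Theorem 2 holds with the same proof.

For example, (10) holds for the damped weight \(\omega SM^\dagger S^T\) with \(0<\omega<1\). It also holds for the regularized weight \(S(M+\mu I)^{-1}S^T\) with \(\mu>0\), which is used for block Kaczmarz in [11]. The matrix in (10) equals \(\omega(1-\omega)SM^\dagger S^T\) in the first case and \(\mu S(M+\mu I)^{-2}S^T\) in the second. In both cases facts 1 and 2 are false in general.

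The two applications given in [5] follow by substitution.

**Corollary 3.** *Let \(A\) have full column rank, and let \(Ax^*+\eta=b\).*

*(a) The randomized Kaczmarz method satisfies (1).*

*(b) Randomized coordinate descent, in which \(B=A^TA\) and \(S=Ae_j\) with probability \(\|Ae_j\|_2^2/\|A\|_F^2\), satisfies*

\[
\mathbf E\big[\|Az^k\|_2^2\big]\le\alpha_{\rm RK}^k\|Az^0\|_2^2+\frac{\|A^T\eta\|_2^2}{\lambda_{\min}(A^TA)}.
\]

**Proof.** In (a), \(B=I\) and \(S=e_i\), so \(\mathbf E[Y]=\|A\|_F^{-2}\sum_{A_i\ne0}e_ie_i^T\). In (b), \(\mathbf E[Y]=\|A\|_F^{-2}AA^T\). In both cases \(B^{-1}\mathbf E[Z]=A^TA/\|A\|_F^2\). Thus \(\mathbf E[Z]\) is positive definite and \(\alpha=\alpha_{\rm RK}\), and (8) gives the claims. (QED)

## 4. An exact example

The error can be computed exactly in the following case, which is similar to the sharpness example in [2]. Apply the randomized Kaczmarz method to the \(2n\times n\) matrix \(A\) formed by stacking two identity matrices. The system is inconsistent whenever the two halves of \(\eta\) differ.

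Here \(\mathbf E[Y]=I/(2n)\), \(\mathbf E[Z]=I/n\) and \(\alpha=1-1/n\). The quotient in (3) is constant, so (7) is an equality, and

\[
\mathbf E\big[\|z^k\|_2^2\big]=\alpha^k\|z^0\|_2^2+(1-\alpha^k)\frac{\|\eta\|_2^2}{2}.
\]

For \(\eta=0\), this is exactly the first term of (8). For any \(\eta\), it tends to the second term as \(k\to\infty\). Hence neither the rate \(\alpha\) nor the factor \(1/(1-\alpha)\) can be reduced in general.
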